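\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}

\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\si}{si}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{The null spaces with a fundamental sparsest basis under every weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A basis of a null space is \emph{fundamental} if each of its vectors is nonzero at some coordinate where all the others vanish. Jaume, Molina, Pastine, and Safe (2017) found a sparsest basis of this kind for the null space of every forest. We determine, over any field, all null spaces that have a fundamental sparsest basis for every choice of positive weights on the coordinates. They are those whose matroid is built, by direct sums and parallel connections, from uniform matroids, cycle matroids of complete graphs, and finite projective geometries. Equivalently, every connected flat of the simplified matroid is modular. The proof applies to arbitrary matroids, where it decides when an analogue of the Gomory--Hu tree exists for every weighting. We deduce that a graph $G$ has no cycle of length at least $4$ if and only if every real symmetric matrix whose graph is $G$ with pendant trees attached has a fundamental sparsest null basis.
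\end{abstract}

\section{Introduction}

Finding a sparsest basis of the null space of a matrix is NP-hard. So is finding a sparsest one among the \emph{fundamental} bases, those in which each vector has a private coordinate where all the other vectors vanish~\cite{CP}. For the adjacency matrix of a forest, Jaume, Molina, Pastine, and Safe~\cite{JMPS} compute a sparsest null basis with entries in $\{-1,0,1\}$. Jaume and Pastine~\cite{JP} carried the algorithm over to acyclic matrices with zero diagonal.

The basis of~\cite{JMPS} is also fundamental, and each of its vectors is sparsest among the null vectors that are nonzero at its private coordinate. Thus, for a forest, Gaussian elimination with the right pivots reaches the optimum. One cycle can destroy this. If two pendant vertices are attached to each of two opposite vertices of a $4$-cycle, then a sparsest null basis has $9$ nonzeros, whereas every fundamental one has $10$.

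We ask which null spaces behave like those of forests. We pose the question with positive weights on the coordinates. The forest theorem already covers integer weights, because attaching a pendant path of length two to a vertex duplicates its coordinate, up to sign.

Our main result, Theorem~\ref{thm:main}, answers the question over every field. A null space has a fundamental basis of minimum weight under every weighting exactly when its matroid is built, by direct sums and parallel connections, from uniform matroids, complete graphs, and projective geometries. Forests give the case in which every piece is a circuit. We also describe the class by the modularity of its connected flats, by two excluded configurations, and by a min--max formula. Outside the class there is a weighting for which the vectors that are lightest at some coordinate do not even span the null space. The theorem concerns all weightings at once, and does not decide the matter for one prescribed weighting.

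The closest earlier work concerns cuts. Gomory--Hu trees~\cite{GH} correspond to uncrossed minimum cut bases~\cite{dP,DRW}. Naves and Shepherd~\cite{NS} proved that every subgraph of a graph $G$ contains a Gomory--Hu tree of itself, for all capacities, if and only if each block of $G$ is outerplanar or $K_4$. Their obstruction $K_{2,3}$ underlies the example above and is an instance of one of our two configurations. Corollary~\ref{cor:GH} treats $G$ alone, without the requirement on subgraphs. Hartvigsen~\cite{Ha} studied a matroid version of the all-pairs minimum cut problem, and Kahn and Kung~\cite{KK} classified geometric lattices under a different modularity hypothesis. We know of no earlier description of the class considered here.

Section~\ref{sec:prel} fixes terminology and collects the results we quote. Section~\ref{sec:find} constructs the desired bases for the matroids listed above. Section~\ref{sec:char} shows that the list is complete, and ends with the main theorem and its consequences for graphs, $\{-1,0,1\}$-bases, and algorithms.

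\section{Preliminaries}\label{sec:prel}

Graphs and matroids are finite, and our matroid terminology follows~\cite{Ox}. We write $r$ for rank, $\cl$ for closure, and $\si$ for simplification. Matroids have \emph{bases} $U$, and $C^*(u,U)$ is the fundamental cocircuit of $u\in U$. A line of a simple matroid is \emph{long} if it has at least three points, and \emph{short} otherwise. A \emph{projective geometry} is a simple matroid of rank at least $3$ in which all lines are long and any two coplanar lines meet.

A nonempty set is \emph{connected} if the restriction to it is connected. In a loopless matroid, the closure of a connected set is connected, and so is the union of two intersecting connected sets. A \emph{cut point} of a simple connected matroid $M$ is an element $p$ such that $M/p$ is a direct sum of two nonempty matroids.

Let $M_1$ and $M_2$ have ground sets $E_1$ and $E_2$ that meet in a single element $p$, which is a loop of neither. Their \emph{parallel connection} $P(M_1,M_2)$ has rank $r(M_1)+r(M_2)-1$ and restricts to $M_i$ on $E_i$. Its cocircuits are the cocircuits of $M_1$ or $M_2$ that avoid $p$, and the sets $D_1\cup D_2$, where $D_i$ is a cocircuit of $M_i$ containing $p$.

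\begin{thm}[\cite{Br71}; see {\cite[Section 7.1]{Ox}}]\label{thm:par}
A parallel connection of connected matroids is connected. If $f\in E_1-p$ is not parallel to $p$, then $P(M_1,M_2)/f=P(M_1/f,M_2)$. If $p$ is a cut point of a simple connected matroid $M$, then $M=P(M|E_1,M|E_2)$ for some connected proper flats $E_1,E_2$ of rank at least $2$ that meet in $p$.
\end{thm}

A flat $F$ is \emph{modular} if $r(F)+r(Z)=r(F\cup Z)+r(F\cap Z)$ for every flat $Z$.

\begin{thm}[\cite{Br75}; see {\cite[Section 6.9]{Ox}}]\label{thm:mod}
In a loopless matroid, a flat $F$ is modular if and only if $r(F\cup Z)=r(F)+r(Z)$ for every flat $Z$ disjoint from $F$. The intersection of two modular flats is modular. Every flat of a projective geometry is modular.
\end{thm}

\begin{thm}[\cite{GH}]\label{thm:GH}
A complete graph with positive edge weights has a spanning tree $T$ such that, for each edge $uv$ of $T$, the components of $T-uv$ define a minimum cut separating $u$ from $v$.
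\end{thm}

A \emph{weighting} of a matroid on $E$ is a function $c:E\to\mathbb R_{>0}$, and $c(X)=\sum_{x\in X}c(x)$. It is \emph{generic} if distinct subsets have distinct weights. We let $w(x)$ be the least weight of a cocircuit containing $x$, with $w(x)=\infty$ for loops. A base $U$ is \emph{tight} if $c(C^*(u,U))=w(u)$ for all $u\in U$. A \emph{GH matroid} is a matroid that has a tight base for every weighting.

Let $\N\subseteq\mathbb F^E$ be the null space of a matrix over a field $\mathbb F$. The \emph{matroid of $\N$} is the dual of the column matroid of that matrix. Its rank is $\dim\N$, and its cocircuits are the minimal supports of nonzero vectors of $\N$. Every support is a union of cocircuits, and vectors with the same minimal support are proportional.

The weight $c(z)$ of a vector is the weight of its support, and the weight of a basis is the sum over its vectors. So $w(x)$ is the least weight of a null vector that is nonzero at $x$, and we call a vector attaining it \emph{lightest at $x$}. When $c\equiv1$, a lightest basis is a sparsest basis.

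For a base $U$ and $u\in U$, let $b_u\in\N$ be the vector that is $1$ at $u$ and $0$ on $U-u$. Its support is $C^*(u,U)$. Up to scaling, the fundamental bases of $\N$ are the sets $B_U=\{b_u:u\in U\}$.

\section{Finding a fundamental lightest basis}\label{sec:find}

We first translate the problem into one about tight bases.

\begin{lem}\label{lem:tight}
Fix a weighting and a base $U$ of the matroid of $\N$. Every basis of $\N$ has weight at least $\sum_{u\in U}w(u)$. If equality holds, then each of its vectors is lightest at some element of $U$. Moreover, $B_U$ is a lightest basis if and only if $U$ is tight.
\end{lem}
\begin{proof}
The restrictions to $U$ of the vectors of a basis form a nonsingular matrix. Hence the vectors can be indexed as $z_u$, $u\in U$, with $z_u(u)\neq0$. Then $c(z_u)\geq w(u)$, which gives the first two assertions and shows that $B_U$ is lightest when $U$ is tight. If $U$ is not tight, some $z\in\N$ has $z(u)\neq0$ and $c(z)<c(b_u)$ for some $u\in U$. Replacing $b_u$ by $z$ gives a lighter basis.
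\end{proof}

\begin{lem}\label{lem:three}
Uniform matroids, the matroids $M(K_n)$, and projective geometries are GH matroids.
\end{lem}
\begin{proof}
In a uniform matroid of rank $d$, let $U$ consist of $d$ heaviest elements. All cocircuits have the same size, so $C^*(u,U)=(E-U)\cup u$ is a lightest one containing $u$. For $M(K_n)$, the statement is Theorem~\ref{thm:GH}.

In a projective geometry of rank $d$, choose hyperplanes $H_1,\ldots,H_d$ in turn. Take $H_i$ to minimize $c(E-H_i)$ among the hyperplanes that do not contain $H_1\cap\cdots\cap H_{i-1}$, the empty intersection being $E$. By modularity, each step lowers the rank of the intersection by exactly one, so $H_1\cap\cdots\cap H_d=\emptyset$. Again by modularity, $\bigcap_{j\neq i}H_j$ is a single point $u_i$, and $u_i\notin H_i$. Thus $U=\{u_1,\ldots,u_d\}$ is a base and $C^*(u_i,U)=E-H_i$. A hyperplane $H$ with $c(E-H)<c(E-H_i)$ contains $H_1\cap\cdots\cap H_{i-1}$, and hence contains $u_i$. So $U$ is tight.
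\end{proof}

The next proof charges each side of a parallel connection for the cheapest way of continuing a cocircuit into the other side. This is the idea behind the recursion for $\beta$ in~\cite{JMPS}.

\begin{lem}\label{lem:glue}
Direct sums and parallel connections of GH matroids are GH matroids.
\end{lem}
\begin{proof}
For a direct sum, take the union of tight bases. Let $M=P(M_1,M_2)$, with common element $p$ and weighting $c$. Let $\lambda_i$ be the minimum of $c(D-p)$ over the cocircuits $D$ of $M_i$ containing $p$. We may assume $\lambda_1\leq\lambda_2$. Let $c_i$ agree with $c$ on $E_i-p$, and put $c_i(p)=c(p)+\lambda_{3-i}$. By the description of the cocircuits of $M$, the function $w$ of $(M_i,c_i)$ is the restriction to $E_i$ of the function $w$ of $(M,c)$. Let $U_i$ be a tight base of $(M_i,c_i)$.

\smallskip\noindent\textbf{Claim:} \emph{$U_1$ can be chosen to contain $p$.} Suppose $p\notin U_1$, and let $I$ be the set of $u\in U_1$ with $p\in C^*(u,U_1)$. It is nonempty because $p$ is not a loop. Let $D$ be any lightest cocircuit of $M_1$ containing $p$. If some $u\in I$ were not in $D$, strong cocircuit elimination would give a cocircuit containing $u$ inside $(C^*(u,U_1)\cup D)-p$. Its $c_1$-weight would be at most
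\[ w(u)-c_1(p)+\lambda_1<w(u), \]
which is impossible. So $I\subseteq D$. Fix $u\in I$. Then $c_1(C^*(u,U_1))=w(u)\leq c_1(D)$, so $C^*(u,U_1)$ is itself a lightest cocircuit containing $p$. Taking it as $D$ gives $I=\{u\}$. Hence $(U_1-u)\cup p$ is a base with the same fundamental cocircuits as $U_1$, and it is tight. This proves the claim.

\smallskip
With $p\in U_1$, the set $U=(U_1-p)\cup U_2$ spans $M$ and has $r(M)$ elements, so it is a base. Let $u\in U$, and let $D$ be its fundamental cocircuit in $M_1$ if $u\in U_1-p$, and in $M_2$ if $u\in U_2$. If $p\notin D$, then $D=C^*(u,U)$ and $c(D)=w(u)$. If $p\in D$, then $u\in U_2$, and $D\cup C^*(p,U_1)$ is a cocircuit of $M$ that meets $U$ only in $u$. Its weight is $c(D)+\lambda_1=c_2(D)=w(u)$. So $U$ is tight.
\end{proof}

The \emph{row--column graph} of a matrix joins each row to the columns in which it is nonzero. For the adjacency matrix of a forest, it consists of two copies of the forest. So the next statement contains the existence of the fundamental sparsest basis of~\cite{JMPS}.

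\begin{cor}\label{cor:forest}
If the row--column graph of a matrix is a forest, then the matroid of its null space is a GH matroid.
\end{cor}
\begin{proof}
Delete the columns at which all null vectors vanish, and then the zero rows. This only removes loops. If no row remains, the matroid is free. Otherwise, some row has at most one column in common with the union of the supports of the other rows; take a deepest row in a rooting of the forest. On its support, this row alone defines a null space whose matroid is a circuit. The whole matroid is a direct sum or a parallel connection of this circuit with the matroid defined by the other rows. Apply induction and Lemmas~\ref{lem:three} and~\ref{lem:glue}.
\end{proof}

\section{Characterizing the null spaces with fundamental lightest bases}\label{sec:char}

We now show that Section~\ref{sec:find} has produced every GH matroid. The following conventions hold from here on:
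\begin{itemize}\renewcommand\labelitemi{--}
\item $M$ is a matroid of rank $d$ on a set $E$.
\item A \emph{section} of $M$ is a matroid $\si((M|Y)/X)$, where $X\subseteq Y$ are flats. We identify its flats with the flats of $M$ between $X$ and $Y$. A section of a section is a section.
\item An \emph{obstruction} is a simple matroid of one of two types:
\begin{enumerate}[(I)]
\item it has rank $3$ and two disjoint lines, at least one of which is long;
\item it has rank $4$ and is spanned by three lines that are pairwise disjoint and pairwise coplanar.
\end{enumerate}
\item A matroid is \emph{primitive} if it is simple and connected, has no cut point, and all its connected flats are modular.
\end{itemize}

Subsection~\ref{ssec:obs} turns an obstruction into a bad weighting. Subsection~\ref{ssec:flats} finds an obstruction whenever a connected flat is not modular. Subsection~\ref{ssec:prim} lists the primitive matroids, and Subsection~\ref{ssec:main} draws the conclusions.

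\subsection{Counting the values of $w$}\label{ssec:obs}

\begin{rmk}\label{rmk:chain}
For each real $t$, the set $F_t=\{x:w(x)>t\}$ is the intersection of the hyperplanes whose complements have weight at most $t$. So the sets $F_t$ form a decreasing chain of flats, and the rank drops at each finite value of $w$. In particular, $w$ takes at most $d$ finite values. Bounds of this kind go back to~\cite{GH,Has}.
\end{rmk}

To pass from a section to $M$, we make the contracted elements heavy and the deleted ones light, as is done for graph minors in~\cite{NS}.

\begin{lem}\label{lem:obs}
If some section of $M$ is an obstruction, then there is a generic integer weighting for which $w$ takes fewer than $d$ finite values.
\end{lem}
\begin{proof}
Let the section be given by $X\subseteq Y$ and have rank $k\in\{3,4\}$. We mark some of its points and call $k-1$ of its flats \emph{special}.

In type (I), mark three points of a long line of the pair with weight $2$, and two points of the other line with weight $3$. The two lines are special. Any other proper flat contains at most one marked point of each line.

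In type (II), mark two points of each of the three lines with weight $3$. The three planes spanned by two of the lines are special, and each is disjoint from the third line. A proper flat with four marked points contains one of the lines and meets another, so it is special.

In both types, no point lies in every special flat. The marked weight outside a special flat is $6$, and outside any other proper flat it is at least $7$.

Let $c_0$ give each of these weights to one element of $M$ representing the marked point. Let it be $7$ on each element of $X$, and $0$ elsewhere. Choose a generic rational weighting $c>c_0$ with $c(E)<c_0(E)+1$. For a cocircuit $D$, the set $Y-D$ is a flat, and
\[ c(D)<1\ \text{ if }D\cap Y=\emptyset,\qquad 6<c(D)<7\ \text{ if }Y-D\text{ is special},\qquad c(D)>7\ \text{ otherwise}. \]
Every special flat is a hyperplane of $M|Y$, and so has the form $Y-D$. For each of them, choose the lightest such $D$, and call these cocircuits $D_1,\ldots,D_{k-1}$.

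Each $x\in Y-X$ lies in some $D_j$, so $w(x)<7$. The lightest cocircuit containing $x$ therefore cuts out a special flat, and it is one of the $D_j$. Thus $w$ takes at most $k-1$ values on $Y-X$, all between $6$ and $7$. Also, $w<1$ outside $Y$ and $w>7$ on $X$. Hence $F_1=Y$ and $F_7=X$. By Remark~\ref{rmk:chain}, the number of finite values of $w$ is at most
\[ (d-r(Y))+(k-1)+r(X)=d-1. \]
Scaling $c$ makes it integral.
\end{proof}

\subsection{Connected flats}\label{ssec:flats}

\begin{lem}\label{lem:noncut}
A simple connected matroid of rank at least $2$ has at least three elements that are not cut points.
\end{lem}
\begin{proof}
It has at least three elements, so we may assume that it has a cut point $p$. Write it as $P(M_1,M_2)$ by Theorem~\ref{thm:par}. By induction, each $M_i$ has two elements other than $p$ that are not cut points of $M_i$. By Theorem~\ref{thm:par}, these four elements are not cut points of $P(M_1,M_2)$.
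\end{proof}

\begin{lem}\label{lem:modular}
If $M$ is simple and no section of $M$ is an obstruction, then every connected flat of $M$ is modular.
\end{lem}
\begin{proof}
Let $M$ be a counterexample of least rank, with a connected flat $F$ that is not modular. By Theorem~\ref{thm:mod}, some flat $Z$ disjoint from $F$ has $r(F\cup Z)<r(F)+r(Z)$. Choose $Z$ of least rank. Clearly $r(Z)\geq2$.

Suppose $r(Z)\geq3$, and take $z\in Z$. The set $F'=\cl(F\cup z)-z$ is a connected flat of $M/z$, since it is spanned by $F$ and $(M/z)|F=M|F$. It is disjoint from $Z-z$, for if $y$ were in both, the line $\cl\{y,z\}$ would contradict the choice of $Z$. In $M/z$, the flats $F'$, $Z-z$, and their union have ranks $r(F)$, $r(Z)-1$, and $r(F\cup Z)-1$. So $F'$ is not modular, and $\si(M/z)$ is a smaller counterexample.

Hence $Z$ is a line. By minimality, $F\cup Z$ spans $M$. So $F$ is a hyperplane, and $r(F)\geq2$.

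For $f\in F$, the plane $P_f=\cl(Z\cup f)$ meets $F$ in a point or in a line. Call the lines that arise in this way \emph{traces}. Every trace is short, since otherwise $M|P_f$ would be an obstruction of type (I).

Suppose there are two traces $L_1\neq L_2$. The planes $\cl(Z\cup L_1)$ and $\cl(Z\cup L_2)$ are distinct and meet in $Z$. So $Z,L_1,L_2$ are pairwise disjoint and span a flat $Y$ of rank $4$. Since $Z\not\subseteq F$, the flat $Y\cap F$ has rank at most $3$, so $L_1$ and $L_2$ are coplanar. Then $M|Y$ is an obstruction of type (II), a contradiction.

So at most two elements of $F$ lie on a trace. By Lemma~\ref{lem:noncut}, some $f\in F$ lies on no trace and is not a cut point of $M|F$. In $M/f$, the connected hyperplane $F-f$ is disjoint from the rank-$2$ flat $P_f-f$, so it is not modular. Thus $\si(M/f)$ is a smaller counterexample.
\end{proof}

\subsection{Primitive matroids}\label{ssec:prim}

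The first lemma belongs to the standard theory of modular flats (see~\cite{Br75}). We include its short proof.

\begin{lem}\label{lem:conn}
A nonempty modular flat $F$ of a loopless connected matroid is connected.
\end{lem}
\begin{proof}
Suppose the restriction to $F$ is a direct sum with nonempty parts $F_1$ and $F_2$. Take $a\in F_1$, $b\in F_2$, and a circuit $C$ containing both. Put $X=\cl(C-\{a,b\})$ and $X'=\cl(C)$. Then $r(X')=r(X)+1$ and $r(X'\cup F)=r(X\cup F)$. By modularity, $r(X'\cap F)=r(X\cap F)+1$. But $a,b\in X'-X$, so $r(X'\cap F_i)>r(X\cap F_i)$ for both $i$, a contradiction.
\end{proof}

\begin{lem}\label{lem:hered}
Let $M$ be primitive.
\begin{enumerate}[(i)]
\item If $F$ is a connected flat, then $M|F$ is primitive.
\item A nonempty intersection of two connected flats is connected. In particular, a short line lies in at most one connected plane.
\end{enumerate}
\end{lem}
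\begin{proof}
For (i), only cut points need attention. If $a\in F$, then $F-a$ is a modular flat of the loopless connected matroid $M/a$. By Lemma~\ref{lem:conn}, it is empty or connected, so $a$ is not a cut point of $M|F$. Part (ii) follows from Theorem~\ref{thm:mod} and Lemma~\ref{lem:conn}.
\end{proof}

\begin{lem}\label{lem:hyp}
If $M$ is primitive and not uniform, then it has a connected hyperplane $H$ such that $E-H$ contains three noncollinear points. Every line through two points of $E-H$ meets $H$, and $H$ contains a long line.
\end{lem}
\begin{proof}
The closure of a nonspanning circuit is a proper connected flat. Let $H$ be a maximal proper connected flat containing it. Some circuit $C$ meets both $H$ and $E-H$. The set $C-H$ is independent in $M$ and contains a circuit $D$ of $M/H$, with $|D|\geq2$.

Put $J=\cl(D)$. Then $r(J)=|D|$ and $r(H\cup J)=r(H)+|D|-1$. Since $H$ is modular, $H\cap J$ is a single point $h$. The circuit contained in $D\cup h$ is all of $D\cup h$, because proper subsets of $D$ are independent in $M/H$. So $J$ is connected, and hence modular. The flat $\cl(H\cup J)$ is connected, so it equals $E$, and $r(H)+r(J)=d+1$.

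If $H\cup J=E$, this equation makes $h$ a cut point. So there is a point $x\notin H\cup J$. By modularity of $H$, the flat $\cl(J\cup x)$ meets $H$ in a line. Take a point $a\neq h$ on it. By modularity of $J$, the line $\cl\{a,x\}$ meets $J$ in a point $b$. We have $b\notin\{a,x\}$, and $b\notin H$ because $x\notin H$. So $\{a,b,x\}$ is a circuit, and $\cl(H\cup b)$ is connected. By maximality, this flat is $E$. Therefore $H$ is a hyperplane and $J$ is a line. The set $D\cup x$ consists of three noncollinear points outside $H$.

Every line meets the modular hyperplane $H$. The three lines through two points of $D\cup x$ meet $H$ in three distinct points. These lie in $H\cap\cl(D\cup x)$, which is therefore a long line.
\end{proof}

\begin{lem}\label{lem:plane}
A primitive matroid of rank $3$ is uniform, $M(K_4)$, or a projective geometry.
\end{lem}
\begin{proof}
Suppose it is not uniform. Long lines are connected, hence modular, so each long line meets every line. If all lines are long, we have a projective geometry. So let $\{p,q\}$ be a short line. Every long line contains exactly one of $p$ and $q$.

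By Lemma~\ref{lem:hyp}, there are four long lines with no three concurrent: $H$ and the sides of a triangle outside $H$. Two of them, $\ell_1$ and $\ell_2$, contain $p$. The other two, $m_1$ and $m_2$, contain $q$. Let $x_{ij}$ be the common point of $\ell_i$ and $m_j$. The line through $x_{11}$ and $x_{22}$ avoids $p$ and $q$, so it is short. Thus every long line contains one of $p,q$ and one of $x_{11},x_{22}$, and so it is one of our four lines.

Let $y\notin\{p,q\}$. The line through $q$ and $y$ avoids $p$, so it meets $\ell_1$ and $\ell_2$ in two distinct points other than $q$. It is therefore long, and equals some $m_j$. Likewise, $y$ lies on some $\ell_i$. So $y=x_{ij}$. The matroid has exactly these six points and four long lines, and it is $M(K_4)$.
\end{proof}

\begin{lem}\label{lem:prim}
A primitive matroid $M$ of rank $d$ is uniform, $M(K_{d+1})$, or a projective geometry.
\end{lem}
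\begin{proof}
We use induction on $d$. Simple matroids of rank at most $2$ are uniform, and Lemma~\ref{lem:plane} covers $d=3$. Let $d\geq4$, suppose $M$ is not uniform, and take $H$ from Lemma~\ref{lem:hyp}. Since $M|H$ has rank at least $3$ and has a long line, it is not uniform. By Lemma~\ref{lem:hered} and induction, it is $M(K_d)$ or a projective geometry.

Two long lines through a point span a connected plane. By Lemmas~\ref{lem:hered} and~\ref{lem:plane}, this plane is $M(K_4)$ or a projective geometry. For $b\notin H$, let $N(b)$ be the set of $h\in H$ for which the line $\cl\{b,h\}$ is long. It is nonempty by Lemma~\ref{lem:hyp}.

\smallskip\noindent\textbf{Claim 1:} \emph{The line through any two points $h,h'$ of $N(b)$ is long.} This line is the intersection of $H$ with the connected plane $\cl\{b,h,h'\}$, so Lemma~\ref{lem:hered}(ii) applies.

\smallskip\noindent\textbf{Claim 2:} \emph{A long line $\ell\subseteq H$ that meets $N(b)$ meets it at least twice.} The plane $\cl(\ell\cup b)$ is $M(K_4)$ or a projective geometry. In either one, $b$ is joined by long lines to at least two points of $\ell$.

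\smallskip\noindent\textbf{Case 1:} \emph{$M|H$ is a projective geometry.} Suppose $b\notin H$ and $h\in H-N(b)$. For each $h'\in N(b)$, the plane $\cl\{b,h,h'\}$ is connected and contains the short line $\{b,h\}$. By Lemma~\ref{lem:hered}(ii), all these planes coincide. So $N(b)$ lies on one line of $H$. Any other line of $H$ through a point of $N(b)$ contradicts Claim~2. Hence $N(b)=H$ for all $b\notin H$. All lines of $M$ are now long, and therefore modular. So $M$ is a projective geometry.

\smallskip\noindent\textbf{Case 2:} \emph{$M|H=M(K_d)$, on the vertices $1,\ldots,d$.} By Claim~1, the edges in $N(b)$ are pairwise adjacent, so they form a triangle or lie in a star. Since $d\geq4$, Claim~2 excludes the triangle. It also shows that $N(b)$ is the full star at some vertex $v(b)$.

Fix $b\notin H$ and write $v=v(b)$. For $j\neq v$, choose $k\notin\{v,j\}$. The plane spanned by $b$ and the triangle $\{vj,vk,jk\}$ is connected and contains the short line $\{b,jk\}$, so it is $M(K_4)$. Thus the line through $b$ and $vj$ has exactly one further point $b_j$, and $b_j\notin H$. The short lines of $M(K_4)$ match the three points of the triangle with the three other points. As $b$ is matched with $jk$, and $b_j$ is not matched with $vj$, the point $b_j$ is matched with $vk$. So $vj\in N(b_j)$ and $vk\notin N(b_j)$, which gives $v(b_j)=j$.

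Every point outside $H$ other than $b$ lies on a line joining $b$ to $N(b)$, so it is one of the $b_j$. Hence $b\mapsto v(b)$ is a bijection from $E-H$ to $\{1,\ldots,d\}$. Label each $b\notin H$ by the edge joining $v(b)$ to a new vertex $0$. Then $E$ is the edge set of $K_{d+1}$ and, since $b$ was arbitrary, every triangle is a circuit of $M$. It follows that each path spans the edge joining its ends. So all cycles are dependent, and all spanning trees span $M$. Spanning trees have $d$ edges, so they are bases. Therefore $M=M(K_{d+1})$.
\end{proof}

\subsection{Main result}\label{ssec:main}

\begin{thm}\label{thm:main}
For a matroid $M$ of rank $d$, the following are equivalent:
\begin{enumerate}[(a)]
\item $M$ has a tight base for every weighting.
\item For every generic weighting, $w$ takes exactly $d$ finite values.
\item No section of $M$ is an obstruction.
\item Every connected flat of $\si(M)$ is modular.
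\item $M$ is built by direct sums and parallel connections from uniform matroids, matroids $M(K_n)$, and projective geometries.
\end{enumerate}
If $M$ is the matroid of a null space $\N$, over any field, then they are also equivalent to each of the following:
\begin{enumerate}
\item[(f)] For every weighting, some lightest basis of $\N$ is fundamental.
\item[(g)] For every weighting, the weight of a lightest basis of $\N$ is the maximum of $\sum_{u\in U}w(u)$ over the bases $U$ of $M$.
\item[(h)] For every weighting, $\N$ is spanned by the vectors that are lightest at some coordinate.
\end{enumerate}
If the conditions fail, then (a), (b), and (f)--(h) fail for some integer weighting.
\end{thm}
\begin{proof}
Under a generic weighting, the $d$ fundamental cocircuits of a tight base have distinct weights. With Remark~\ref{rmk:chain}, this shows that (a) implies (b). By Lemma~\ref{lem:obs}, (b) implies (c). By Lemma~\ref{lem:modular}, (c) implies (d).

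Assume (d). The property passes to restrictions to flats. So we can split $\si(M)$ into components and then, by Theorem~\ref{thm:par}, split repeatedly at cut points until every piece is primitive. Lemma~\ref{lem:prim} identifies the pieces. Parallel elements are restored by parallel connections with $U_{1,2}$, and loops by direct sums with $U_{0,1}$. This gives (e). By Lemmas~\ref{lem:three} and~\ref{lem:glue}, (e) implies (a).

Now let $M$ be the matroid of $\N$. By Lemma~\ref{lem:tight}, (a) and (f) are equivalent, (a) implies (g), and (g) implies (h). A vector that is lightest at $x$ has weight $w(x)$ and has a cocircuit as its support. Under a generic weighting, any two such vectors of equal weight are therefore proportional. So (h) implies (b).

The implications leading from (a), (f), (g), and (h) to (b) hold for each generic weighting separately. The last assertion therefore follows from Lemma~\ref{lem:obs}.
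\end{proof}

We return to graphs. The \emph{graph} of a symmetric matrix records its nonzero off-diagonal entries. The diagonal is unrestricted, so the next result covers every eigenspace of the adjacency or Laplacian matrix of a forest. For forests, the reduction in its proof is essentially known~\cite{Ny,SS}.

\begin{cor}\label{cor:graphs}
For a graph $G$, the following are equivalent:
\begin{enumerate}[(i)]
\item $G$ has no cycle of length at least $4$.
\item Every real symmetric matrix whose graph arises from $G$ by attaching pendant trees (possibly none) has a fundamental sparsest null basis.
\end{enumerate}
\end{cor}
\begin{proof}
Assume (i). Attaching trees preserves (i), so consider a symmetric matrix $A=(a_{xy})$ with graph $G$ and null space $\N$. Let $S$ be the set of vertices at which some null vector is nonzero. Apart from isolated vertices, each block $Q$ of $G$ is an edge or a triangle. Let $\N_Q$ be the space of restrictions of null vectors to $Q$. For $x\in Q$, put $f_{Q,x}(z)=\sum_{y\in Q-x}a_{xy}z(y)$.

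Let $z,z'\in\N$. Sum the identity $z'(v)(Az)(v)-z(v)(Az')(v)=0$ over the vertices $v$ of the component of $G-x$ that contains $Q-x$. By symmetry of $A$, we obtain
\[ z(x)f_{Q,x}(z')=z'(x)f_{Q,x}(z). \]
So, for $x\in Q\cap S$, there is a constant $\theta_{Q,x}$ with $f_{Q,x}(z)=\theta_{Q,x}z(x)$ on $\N_Q$. Row $x$ of $A$ then gives $a_{xx}+\sum_{Q\ni x}\theta_{Q,x}=0$. Consequently, a vector $z$ vanishing outside $S$ belongs to $\N$ if and only if
\[ z|_Q\in\N_Q\ \text{ for every }Q,\qquad\text{and}\qquad\sum_{Q\ni x}f_{Q,x}(z)=0\ \text{ for every }x\notin S. \]

If $|Q\cap S|\geq2$, then $f_{Q,x}(z)=\theta_{Q,x}z(x)$ is a nontrivial relation among the coordinates in $Q\cap S$. So there are three possibilities:
\begin{itemize}\renewcommand\labelitemi{--}
\item $\dim\N_Q=0$, and $Q$ contributes nothing to the system.
\item $\dim\N_Q=1$. Fix $y\in Q\cap S$. The other coordinates in $Q\cap S$, and the terms $f_{Q,x}(z)$ with $x\in Q-S$, can be written as multiples of $z(y)$.
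\item $\dim\N_Q=2$. Then $Q$ is a triangle inside $S$, and $\N_Q$ is defined by one equation.
\end{itemize}
We get a linear system in the coordinates in $S$. Identify the equation of each $x\notin S$ with the vertex $x$. The row--column graph of the system then arises from $G$ by replacing each block with a forest, so it is a forest. Corollary~\ref{cor:forest} and Lemma~\ref{lem:tight} give (ii).

Now suppose (i) fails, and let $C$ be a shortest cycle of length at least $4$. Either $C$ is induced, or it has four vertices and one or two chords. We choose a set $W\subseteq V(C)$ below, and attach two pendant vertices $x',x''$ to each $x\in V(G)-W$. Unless specified otherwise, the entries of the matrix are $1$ on edges and $0$ on the diagonal. Null vectors then vanish on $V(G)-W$. The row of each $x\in V(G)-W$ merely prescribes $z(x')+z(x'')$ in terms of $z|_W$.

If $C$ has at most one chord, let $p,q$ be nonconsecutive vertices of $C$, taken to be the ends of the chord if there is one. Let $W=V(C)-\{p,q\}$, which induces two disjoint paths. Use their Laplacian matrix on $W$. Null vectors take constant values $s_1$ and $s_2$ on the two paths, and
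\[ z(p')+z(p'')=z(q')+z(q'')=-(s_1+s_2). \]
The flat $V(G)\cup\{p',p'',q',q''\}$ simplifies to $M(K_{2,3})$, an obstruction of type (II).

If $C$ has two chords, write $V(C)=\{p,y_1,y_2,y_3\}$ and let $W=\{y_1,y_2,y_3\}$. Use the all-ones matrix on $W$, and put $a_{py_i}=i$. Then
\[ z(y_1)+z(y_2)+z(y_3)=0,\qquad z(p')+z(p'')=-z(y_1)-2z(y_2)-3z(y_3). \]
The flat $V(G)\cup\{p',p''\}$ simplifies to a plane in which $W$ and $\{p',p''\}$ are disjoint lines. This is an obstruction of type (I).

In both cases, Theorem~\ref{thm:main} gives an integer weighting $c$ with no fundamental lightest basis. Attach $c(x)-1$ pendant paths of length two to every vertex $x$. Each null vector extends uniquely, with value $0$ at the middle and $-z(x)$ at the end of each such path, and there are no other null vectors. Weights become numbers of nonzeros, and fundamental bases correspond to fundamental bases. So (ii) fails.
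\end{proof}

Call a simple graph \emph{glued} if each of its blocks arises from cycles and complete graphs by repeatedly identifying an edge of one graph with an edge of another.

\begin{cor}\label{cor:GH}
A connected simple graph $G$ contains a Gomory--Hu tree of itself as a subgraph, for every positive edge weighting, if and only if $G$ is glued.
\end{cor}
\begin{proof}
Such trees are exactly the tight bases of $M(G)$. Identifying edges produces parallel connections, which proves sufficiency. Conversely, an edge of a block is a cut point of its cycle matroid exactly when its two ends separate the block. Splitting at such edges leaves graphs with primitive cycle matroids, by Theorem~\ref{thm:main}(d). No projective geometry is graphic. So, by Lemma~\ref{lem:prim}, these graphs are cycles or complete graphs.
\end{proof}

We can now say when a basis can always be found with all three features of the one in~\cite{JMPS}.

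\begin{cor}
A real null space has, for every weighting, a lightest basis that is fundamental and has entries in $\{-1,0,1\}$ if and only if it is the cut space of an oriented multigraph whose underlying simple graph is glued.
\end{cor}
\begin{proof}
Signed fundamental cuts have entries in $\{-1,0,1\}$, so sufficiency follows from Corollary~\ref{cor:GH} and Lemma~\ref{lem:tight}.

Conversely, give the elements of a cocircuit $D$ very small weights and all other elements weight $1$. Every lightest basis then contains a vector with support $D$. So each vector of minimal support is proportional to a $\{-1,0,1\}$-vector. Such a space is the row space of a totally unimodular matrix~\cite{Tu}. By Camion's theorem (see~\cite[Section~10.1]{Ox}), its matroid $M$ determines it up to sign changes of the coordinates.

The pieces in Theorem~\ref{thm:main}(e) are restrictions of $M$, so they are regular. Regular uniform matroids are graphic, and no projective geometry is regular. So $M$ is the cycle matroid of a multigraph, and the null space is the cut space of one of its orientations. The underlying simple graph is glued by Corollary~\ref{cor:GH}.
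\end{proof}

The last corollary assumes that the input is in the class. We do not address the complexity of recognizing this.

\begin{cor}
Given an integer weighting and a rational matrix whose null space satisfies the conditions of Theorem~\ref{thm:main}, a fundamental lightest basis can be found in polynomial time.
\end{cor}
\begin{proof}
Ranks, components, and cut points can be computed by Gaussian elimination. Remove loops, merge parallel elements by adding their weights, and treat each component separately.

By the Sylvester--Gallai theorem, no projective geometry is representable over $\mathbb Q$. So a primitive piece is $M(K_n)$ if it has rank at least $3$ and a long line, and it is uniform otherwise. In the first case, the graph can be recovered in polynomial time~\cite{Se}. In a primitive piece, a tight base or a value $w(x)$ is thus found by sorting or by minimum cut computations~\cite{GH}.

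Let $M=P(M_1,M_2)$, with the notation of Lemma~\ref{lem:glue}. To find $w(x)$ for $x\in E_1$, compute $\lambda_2$ by one recursive call on $(M_2,c)$, and then $w(x)$ by one recursive call on $(M_1,c_1)$. The case $x\in E_2$ is symmetric. To find a tight base, compute $\lambda_1$ and $\lambda_2$ in this way, recurse once on each $(M_i,c_i)$, and combine the results as in Lemma~\ref{lem:glue}. Each recursion has $O(|E|)$ nodes, and no weight exceeds $c(E)$. A final elimination gives $B_U$.
\end{proof}

\end{document}
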